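\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.15cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[assumption]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\spn}{\operatorname{span}}

\title{\bfseries Near-Optimal Deterministic Least-Squares Complexity\\ for Affine Finite Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
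\maketitle

\begin{abstract}
This paper determines, up to factors polylogarithmic in \(m/\eps\), how many weighted least-squares solves a deterministic algorithm needs to minimize the largest of \(m\) absolute affine residuals within a factor \(1+\eps\), when such solves are its only access to the coefficient matrix.
The answer is \(\min\{(m/\eps)^{1/3},\sqrt m\}\), and it is the same for \(\ell_1\) regression.
The upper bound \((m/\eps)^{1/3}\) improves on \(m^{1/3}\eps^{-2/3}\).
It comes from an accelerated continuation method in which every component has its own hyperbolic smoothing parameter.
The lower bound allows arbitrary adaptive weights, arbitrary right-hand sides and exact arithmetic.
In this deterministic model, it shows that the square-root iteration count of interior-point methods is optimal up to logarithms once \(\eps\le m^{-1/2}\).
For the minimax problem, randomization replaces \(m\) by the number of variables in the new upper bound. No randomized lower bound is claimed.
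\end{abstract}

\section{Introduction}

The subject of this paper is the affine finite minimax problem
\begin{equation}
\min_{x\in\R^d}\ \max_{1\le i\le m}|(Ax+b)_i|,
\label{eq:minimax}
\end{equation}
also called Chebyshev approximation or \(\ell_\infty\) regression, and its dual, \(\ell_1\) regression.
Smoothing Newton methods, iteratively reweighted least squares and interior-point methods all treat \eqref{eq:minimax} through linear systems with matrices \(A^TDA\), where \(D\) is positive and diagonal.
We ask how many such systems are needed for relative accuracy \(\eps\).
Throughout, \(\widetilde O\) hides powers of \(\log(2m/\eps)\).

Our starting point is the framework of Zhao \cite{Zhao}.
It derives a reweighted metric from a majorization of the hyperbolic smoothing \cite{Bagirov} and uses it to precondition three-term conjugate-gradient directions.
The accepted step lengths are bounded below uniformly in the smoothing parameter.
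As that paper points out, the iteration bound is not uniform.
This leaves open how much of the cost of high accuracy can be removed by reweighting and momentum together, even for affine components.

Reweighting for \eqref{eq:minimax} was introduced by Lawson \cite{Lawson}; for the \(\ell_1\) case see \cite{DDFG,SV}.
The electrical-flow method of Christiano et al.\ \cite{CKMST} led Chin et al.\ \cite{CMMP} to a regression algorithm with \(\widetilde O(m^{1/3}\eps^{-8/3})\) solves.
Ene and Vladu \cite{EV} obtained \(\widetilde O(m^{1/3}\eps^{-2/3}+\eps^{-2})\) for both norms.
Carmon et al.\ \cite{Ball} obtained \(\widetilde O(m^{1/3}\eps^{-2/3})\) for \eqref{eq:minimax}, and Jambulapati, Liu and Sidford \cite{JLS} replaced \(m\) by \(d\) with a randomized method.
Interior-point methods need \(\widetilde O(\sqrt m)\) solves \cite{Renegar,NN}, or \(\widetilde O(\sqrt d)\) with randomization \cite{LS}.
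These are the best general bounds known to us.
For network flows with small capacities, M\k{a}dry \cite{Madry} went below the square root by reweighting the central path.
Our upper bound shares with his the use of bounded slacks.

Lower bounds are known for particular families of interior-point methods \cite{TY,DNT,AGV}.
They are also known for algorithms limited to matrix--vector products, for linear equations \cite{Nem} and for matrix games \cite{KS}.
We know of no earlier polynomial lower bound that allows arbitrary reweighted solves.

We establish the following results.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item A deterministic algorithm solves \(\ell_\infty\) and \(\ell_1\) regression within a factor \(1+\eps\) using \(\widetilde O((m/\eps)^{1/3})\) solves.
\item Every deterministic algorithm that accesses \(A\) only through weighted least-squares fits needs \(\Omega(\min\{(m/\eps)^{1/3},\sqrt m\})\) of them.
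With (i) and path following, this settles the complexity in that model up to logarithms.
The bound applies to the method of \cite{Zhao}.
\item A randomized algorithm solves \eqref{eq:minimax} using \(\widetilde O((d/\eps)^{1/3})\) solves.
\item For nonconvex finite minimax problems with components that are Lipschitz and smooth in the \(\ell_\infty\) norm, we obtain a corresponding bound for finding approximate stationary points.
\end{enumerate}

Section~\ref{sec:model} defines the model and states the main theorem.
Sections~\ref{sec:metric}--\ref{sec:center} construct the metric, the accelerated inner method and the smoothing, and Section~\ref{sec:alg} assembles them.
Section~\ref{sec:lower} proves the lower bound and depends only on Section~\ref{sec:model}.
Sections~\ref{sec:instances} and~\ref{sec:further} give the applications and the randomized extension.

\section{Residual reformulation and the least-squares model}
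\label{sec:model}

Let \(m\ge2\) and \(0<\eps\le1\), and put \(\ell=\log(2m/\eps)\).
For a subspace \(V\subseteq\R^m\) and \(b\in\R^m\), set
\[
\cA=b+V,\qquad \OPT_p(\cA)=\min_{r\in\cA}\norm r_p,\qquad p\in\{1,\infty\}.
\]
For a positive diagonal matrix \(D\), write \(\norm z_D^2=z^TDz\).
A \emph{solve} takes any such \(D\) and any \(v\in\R^m\) and returns the exact fit
\begin{equation}
\Pi_Dv=\arg\min_{z\in V}\norm{z-v}_D .
\label{eq:solve}
\end{equation}
It is characterized by \(\Pi_Dv\in V\) and \(D(v-\Pi_Dv)\perp V\).
When \(V\) is the range of \(A\), a solve is one linear system in \(A^TDA\).

Let \(\cC_p(m,\eps)\) be the least \(N\) for which some deterministic algorithm, given \(b\), makes at most \(N\) solves and returns \(r\in\cA\) with \(\norm r_p\le(1+\eps)\OPT_p(\cA)\), for every \(b\) and \(V\).
The algorithm has no other access to \(V\), and all other computation is free.

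\begin{theorem}[Deterministic least-squares complexity]
\label{thm:main}
There are absolute constants \(c,C>0\) such that, for \(p\in\{1,\infty\}\),
\[
\boxed{\;
c\min\Big\{\Big(\frac m\eps\Big)^{1/3},\sqrt m\Big\}
\le\cC_p(m,\eps)\le
C\ell^6\min\Big\{\Big(\frac m\eps\Big)^{1/3},\sqrt m\Big\}.\;}
\]
\end{theorem}

One solve gives the least-squares residual \(r^0=b-\Pi_Ib\), which satisfies
\begin{equation}
\norm{r^0}_2/\sqrt m\le\OPT_\infty(\cA)\le\norm{r^0}_2.
\label{eq:ls}
\end{equation}
The case \(r^0=0\) is trivial.
Otherwise define \(\cA^\circ=\{w\in V^\perp:b^Tw=1\}\).

\begin{proposition}[Duality]
\label{prop:dual}
If \(0\notin\cA\), then \((\cA^\circ)^\circ=\cA\) and \(\OPT_\infty(\cA)\OPT_1(\cA^\circ)=1\).
A point of \(\cA^\circ\) costs one solve for \(\cA\), and a solve for \(\cA^\circ\) costs two.
\end{proposition}

\begin{proof}
The first identity holds because \(\cA^\circ\) spans \(V^\perp\), and the second is linear programming duality.
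The point \(r^0/\norm{r^0}_2^2\) lies in \(\cA^\circ\).
The direction space of \(\cA^\circ\) is \(E^\perp\), where \(E=V+\R b\).
A weighted projection of a vector onto \(E\) is determined by the projections of that vector and of \(b\) onto \(V\).
Finally, if \(a\) is the \(D^{-1}\)-projection of \(Dv\) onto \(E\), then \(v-D^{-1}a\) is the \(D\)-projection of \(v\) onto \(E^\perp\).
\end{proof}

\begin{proposition}[Classical path-following bound]
\label{prop:ipm}
For \(p\in\{1,\infty\}\), \(\cC_p(m,\eps)=O(\sqrt m\,\ell)\).
\end{proposition}

\begin{proof}
We use the short-step theorem \cite{Renegar,NN}.
For a linear program with \(M\) inequalities, suppose that a point has sufficiently small constant Newton decrement for the logarithmic barrier with parameter \(\mu_0\).
Then \(O(\sqrt M\log(2+M\mu_0/\Delta))\) Newton steps give primal and dual feasible points with gap at most \(\Delta\).

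Apply this to \(\min\{t:r\in\cA,\ |r_i|\le t\}\).
For \(t_0\ge2\norm{r^0}_2\) and \(\mu_0=t_0/(2m)\), the decrement at \((r^0,t_0)\) is \(O(\norm{r^0}_2/t_0)\).
So \(t_0=O(\norm{r^0}_2)\) is admissible.
After \(t\) is eliminated, a Newton step is two solves.
Now use \eqref{eq:ls}.
For \(p=1\), run the method on \(\cA^\circ\) and normalize its dual solution.
\end{proof}

\section{Central points and the rounding metric}
\label{sec:metric}

Index the \(2m\) affine components by \(\cI=\{\pm1,\dots,\pm m\}\), with \(r_{-i}=-r_i\) for vectors in \(\R^m\).
For \(\eta\ge0\), define the slacks and the level set
\[
s_i^\eta(r)=1+\eta-r_i,\qquad
K_\eta=\{r\in\cA:s_i^\eta(r)\ge0\text{ for all }i\in\cI\}.
\]
Let \(\eta>0\) and \(R\ge1\).
An \emph{\(R\)-rounding} of \(K_\eta\) is a point \(c\in K_{\eta/2}\) with a positive diagonal matrix \(Q\) such that
\begin{align}
|h_i|&\le s_i^\eta(c)\norm h_Q &&(h\in V,\ i\in\cI),\label{eq:R1}\\
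\norm{r-r'}_Q&\le R &&(r,r'\in K_\eta).\label{eq:R2}
\end{align}
A multiple of the identity gives \(R=O(\sqrt m/\eta)\) for \(\eta\le1\).
Our gain comes from improving this to \(O(\sqrt{m/\eta})\).

For nonempty \(U\subseteq\cI\), call \(y\) \emph{\(U\)-central at level \(\eta\)} if
\begin{equation}
y\in K_{\eta/2},\qquad
\frac1{|U|}\sum_{i\in U}\frac{s_i^\eta(r)}{s_i^\eta(y)}\le216
\quad\text{for all }r\in K_\eta.
\label{eq:central}
\end{equation}
Only \(U=\cI\) is needed before Section~\ref{sec:further}.

\begin{lemma}[Diameter at a central point]
\label{lem:diam}
If \(y\) is \(U\)-central at level \(\eta\), then for \(r,r'\in K_\eta\),
\[
\frac1{|U|}\sum_{i\in U}\frac{(r_i-r_i')^2}{s_i^\eta(y)^2}\le1728\,(1+1/\eta).
\]
In particular, if \(U=\cI\), then \(c=y\) and
\begin{equation}
\boxed{Q_{ii}=s_i^\eta(y)^{-2}+s_{-i}^\eta(y)^{-2}}
\label{eq:Q}
\end{equation}
form an \(R\)-rounding of \(K_\eta\) with \(R^2=3456\,m(1+1/\eta)\).
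\end{lemma}

\begin{proof}
Since \(|r_i-r_i'|\le2+2\eta\) and \(s_i^\eta(y)\ge\eta/2\), one factor \(|r_i-r_i'|/s_i^\eta(y)\) is at most \(4(1+1/\eta)\).
In the other factor use \(|r_i-r_i'|\le s_i^\eta(r)+s_i^\eta(r')\), and apply \eqref{eq:central} twice.
Property \eqref{eq:R1} is immediate from \eqref{eq:Q}.
\end{proof}

\section{Accelerated majorization in a fixed metric}
\label{sec:acc}

This section is a version of the ball acceleration of \cite{Ball}, which builds on \cite{MS}.
It uses the momentum damping of \cite{Adaptive}.
The method is not new; we prove the form needed here.

Norms and inner products in this section are those of a fixed positive diagonal matrix \(Q\).
The gradient of \(F\) along \(V\) is \(\nabla_QF=\Pi_Q(Q^{-1}\nabla F)\), and it costs one solve.

\begin{assumption}[Stable separable curvature]
\label{ass:F}
Let \(F(r)=\sum_{i=1}^mF_i(r_i)\) with known \(F_i\in C^2(\R)\) and \(F_i''>0\).
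There are known positive numbers \(L\), \(\rho\le R\) and \(\rho_i\) such that:
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item \(|h_i|\le\rho_i\) whenever \(h\in V\) and \(\norm h\le\rho\);
\item \(F_i''(t')\le eF_i''(t)\) whenever \(|t-t'|\le\rho_i\);
\item \(h^T\nabla^2F(r)h\le L\norm h^2\) for \(r\in\cA\) and \(h\in V\);
\item \(F\) has a minimizer \(r^\star\) on \(\cA\) within distance \(R\) of a given point \(c\in\cA\).
\end{enumerate}
\end{assumption}

\begin{lemma}[Proximal step]
\label{lem:prox}
Let Assumption~\ref{ass:F} hold, let \(\bar\lambda>0\), and let \(y\in\cA\) satisfy \(\norm{y-r^\star}\le4R\).
With \(O(\log^2(2+LR/(\bar\lambda\rho)))\) solves one can find \(\lambda\ge\bar\lambda\) and \(h\in V\) such that
\begin{equation}
\norm{\nabla_QF(y+h)+\lambda h}\le\tfrac12\lambda\norm h,\qquad \norm h\le\rho,
\label{eq:prox}
\end{equation}
and either \(\lambda=\bar\lambda\) or \(\norm h\ge\rho/6\).
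\end{lemma}

\begin{proof}
Keep \(F_i\) on \([y_i-\rho_i,y_i+\rho_i]\) and continue it by its second-order Taylor polynomials at the two endpoints.
Call the sum \(\widetilde F\).
For \(\lambda\ge\bar\lambda\), set
\[
G(h)=\widetilde F(y+h)+\tfrac\lambda2\norm h^2,\qquad P=\nabla^2F(y)+\lambda Q,
\]
and let \(h_\lambda\) minimize \(G\) on \(V\).
The matrix \(P\) is diagonal, and \(e^{-1}P\preceq\nabla^2G\preceq eP\) everywhere.
Hence the majorization step
\[
h\leftarrow h-e^{-1}\Pi_P(P^{-1}\nabla G(h))
\]
contracts \(\norm{h-h_\lambda}_P\) by the factor \(1-e^{-2}\).
On \(V\) we have \(\lambda Q\preceq P\preceq(L+\lambda)Q\), and so \(\norm{\nabla_QG(h)}\le e(L+\lambda)\norm{h-h_\lambda}\).
Starting from \(h=0\), it follows that \(O(\log(2+L/\lambda))\) steps give \(\norm{\nabla_QG(h)}\le\lambda\norm h/2\).
By strong convexity,
\begin{equation}
\tfrac12\norm h\le\norm{h_\lambda}\le\tfrac32\norm h.
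\label{eq:hcomp}
\end{equation}

Do this for \(\lambda=\bar\lambda,2\bar\lambda,4\bar\lambda,\dots\) until \(\norm h\le\rho\).
Then \(F\) and \(\widetilde F\) have the same gradient at \(y+h\), which gives \eqref{eq:prox}.
Since \(\norm{h_\lambda}\le\norm{\nabla_QF(y)}/\lambda\le4LR/\lambda\), the search ends once \(\lambda\ge8LR/\rho\).

Monotonicity of the gradient of \(\widetilde F\) gives \(\langle h_{\lambda/2}-2h_\lambda,h_{\lambda/2}-h_\lambda\rangle\le0\).
By Cauchy--Schwarz, this implies \(\norm{h_{\lambda/2}}\le2\norm{h_\lambda}\).
If \(\lambda/2\) was rejected, then \eqref{eq:hcomp} yields \(\norm{h_{\lambda/2}}>\rho/2\).
Therefore \(\norm{h_\lambda}>\rho/4\) and \(\norm h>\rho/6\).
\end{proof}

\begin{theorem}[Inner complexity]
\label{thm:acc}
Under Assumption~\ref{ass:F}, let \(0<\gamma\le LR\) and \(\Xi=\log(2LR^2/(\gamma\rho))\).
With \(O((R/\rho)^{2/3}\Xi^3)\) solves one can find \(z\in\cA\) such that
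\[
\norm{z-r^\star}\le4R,\qquad\norm{\nabla_QF(z)}\le\gamma.
\]
\end{theorem}

\begin{proof}
Set \(n=\lceil(R/\rho)^{2/3}\rceil\), \(x_0=v_0=c\) and \(A_0=1/L\).
At iteration \(k\), apply Lemma~\ref{lem:prox} to
\[
y_k=\frac{nx_k+v_k}{n+1},\qquad\bar\lambda_k=\frac{n(n+1)}{A_k},
\]
obtaining \(\lambda_k\) and \(h_k\).
Put \(z_k=y_k+h_k\) and \(g_k=\nabla_QF(z_k)\), and stop if \(\norm{g_k}\le\gamma\).
Otherwise set \(a_k=(n+1)/\lambda_k\le A_k/n\) and
\[
A_{k+1}=A_k+a_k,\qquad
x_{k+1}=\frac{(A_k-na_k)x_k+(n+1)a_kz_k}{A_{k+1}},\qquad
v_{k+1}=v_k-a_kg_k.
\]

Let \(E_k=A_k(F(x_k)-F(r^\star))+\frac12\norm{v_k-r^\star}^2\), so that \(E_0\le R^2\).
By convexity, the first term of \(E_k\) increases by at most
\[
a_k\big[n(F(z_k)-F(x_k))+F(z_k)-F(r^\star)\big]
\le a_k\langle g_k,(n+1)h_k+v_k-r^\star\rangle.
\]
Expanding the second term and using \eqref{eq:prox},
\begin{equation}
E_{k+1}-E_k\le\frac{(n+1)^2}2\Big(\norm{h_k+g_k/\lambda_k}^2-\norm{h_k}^2\Big)
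\le-\frac38(n+1)^2\norm{h_k}^2.
\label{eq:energy}
\end{equation}
Thus \(v_k+(n+1)h_k\) is within \((\sqrt2+\sqrt{8/3})R<4R\) of \(r^\star\).
Both \(x_{k+1}\) and \(z_k\) are convex combinations of this point and \(x_k\).
By induction, all \(x_k,y_k,z_k\) are within \(4R\) of \(r^\star\).

By \eqref{eq:energy}, at most \(96R^2/(n\rho)^2\le96n\) iterations have \(\lambda_k>\bar\lambda_k\).
Every other iteration divides \(\bar\lambda_k\) by \(1+1/n\) and satisfies \(\norm{g_k}\le2\bar\lambda_k\rho\).
It therefore stops the method if \(\bar\lambda_k\le\gamma/(2\rho)\).
So there are \(O(n\Xi)\) iterations.
No iteration divides \(\bar\lambda_k\) by more than \(1+1/n\), whence \(\bar\lambda_k\ge e^{-96}\min\{L,\gamma/(4\rho)\}\).
Each call of Lemma~\ref{lem:prox} thus costs \(O(\Xi^2)\) solves.
\end{proof}

\section{Centering by componentwise hyperbolic smoothing}
\label{sec:center}

Let
\[
\omega(u)=\sqrt{u^2+1},\qquad
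\phi(u)=\frac{u+\omega(u)}2,\qquad
\psi(u)=-\int_0^u\frac{dt}{\phi(t)},\qquad
\chi(t)=\log(1+e^t).
\]
Here \(\phi\) is the hyperbolic smoothing of the positive part.
The function \(\psi\) behaves like \(-\log u\) for large \(u\), but it is finite on all of \(\R\).

We have \(\phi'=\phi/\omega\), so \(\psi''=1/(\phi\omega)\).
Also \(\phi\omega\ge\phi(u)\phi(-u)=1/4\).
Direct differentiation now gives
\begin{equation}
0<\psi''\le4,\qquad|(\log\psi'')'|\le2,\qquad0<\chi''\le\tfrac14,\qquad|(\log\chi'')'|\le1.
\label{eq:scalar}
\end{equation}

In this section, assume that \(K_0\ne\emptyset\) and that \((c,Q)\) is an \(R\)-rounding of \(K_\eta\).
Fix a nonempty \(U\subseteq\cI\), and set
\[
\Lambda=7+\log(2m),\qquad\sigma_i=s_i^\eta(c),\qquad u_i(r)=s_i^{\eta/4}(r)/\sigma_i .
\]
The current slack \(\sigma_i\) serves as the smoothing parameter of component \(i\).
Define
\begin{equation}
\boxed{F(r)=\frac1{|U|}\sum_{i\in U}\psi(u_i(r))+\sum_{i\in\cI}\chi\big(\Lambda(1-16u_i(r))\big).}
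\label{eq:F}
\end{equation}

\begin{lemma}[Stationarity implies centrality]
\label{lem:stat}
If \(y\in\cA\) satisfies \(\nabla F(y)^T(y-r)\le1\) for all \(r\in K_\eta\), then \(y\) is \(U\)-central at level \(\eta/2\).
\end{lemma}

\begin{proof}
Take \(\hat r\in K_0\) and \(r\in K_\eta\), and put \(\bar r=\frac34\hat r+\frac18c+\frac18r\in K_\eta\).
Then
\[
s_i^{\eta/4}(\bar r)=\tfrac34s_i^0(\hat r)+\tfrac18\sigma_i+\tfrac18s_i^\eta(r),
\qquad\text{so}\qquad
u_i(\bar r)\ge\frac18+\frac{s_i^\eta(r)}{8\sigma_i}.
\]
Write \(u_i=u_i(y)\) and \(t_i=\Lambda(1-16u_i)\).
At \(\bar r\), every argument of \(\chi\) in \eqref{eq:F} is at most \(-\Lambda\).
Since \(u_i\le\phi(u_i)\), the hypothesis applied to \(\bar r\) gives
\begin{equation}
\frac1{|U|}\sum_{i\in U}\frac{u_i(\bar r)}{\phi(u_i)}+\sum_{i\in\cI}\chi'(t_i)(t_i+\Lambda)\le2.
\label{eq:test}
\end{equation}
Because \(0<\chi'(t)\le e^t\), each term of the second sum is at least \(-e^{-\Lambda}\).
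Its negative terms therefore total at least \(-1\).
Consequently the average in \eqref{eq:test} is at most \(3\), and so is each term of the second sum.

A term with \(t_i\ge0\) would be at least \(\Lambda/2>3\).
Hence \(u_i>1/16\) for all \(i\).
This gives \(y\in K_{\eta/4}\) and \(\phi(u_i)\le u_i+\frac12\le9u_i\).
It follows that
\[
\frac1{|U|}\sum_{i\in U}\frac{s_i^\eta(r)}{s_i^{\eta/4}(y)}\le8\cdot9\cdot3=216.
\]
Slacks increase with the level, so \eqref{eq:central} holds at level \(\eta/2\).
\end{proof}

\begin{proposition}[Cost of centering]
\label{prop:center}
A \(U\)-central point at level \(\eta/2\) can be computed with \(O((R\Lambda)^{2/3}\log^3(2mR))\) solves.
\end{proposition}

\begin{proof}
Group the terms \(i\) and \(-i\) in \eqref{eq:F}.
By \eqref{eq:R1} and \eqref{eq:scalar}, parts (a)--(c) of Assumption~\ref{ass:F} hold with
\[
\rho=\frac1{16\Lambda},\qquad\rho_i=\rho\min\{\sigma_i,\sigma_{-i}\},\qquad L=4+128m\Lambda^2.
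\]
The second sum in \eqref{eq:F} grows at least linearly in \(\norm r_\infty\), whereas the first decreases at most logarithmically.
So \(F\) has a minimizer on \(\cA\).
It lies in \(K_\eta\) by Lemma~\ref{lem:stat}, and \eqref{eq:R2} gives (d).

Apply Theorem~\ref{thm:acc} with \(\gamma=1/(5R)\).
Its output is within \(Q\)-distance \(5R\) of every point of \(K_\eta\), so Lemma~\ref{lem:stat} applies to it.
\end{proof}

\section{Algorithm and continuation complexity}
\label{sec:alg}

\noindent
\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 1: Continuation with componentwise hyperbolic smoothing.}
\begin{enumerate}[leftmargin=7mm,itemsep=1mm,topsep=1mm]
\item Set \(c=r^0\) and \(\eta=2^J\eps\), where \(J\) is the least integer with \(2^J\eps\ge2\sqrt m\).
\item Form \(Q\) from \eqref{eq:Q} with \(y=c\). If \(\eta=\eps\), return \((c,Q)\).
\item Compute an \(\cI\)-central point at level \(\eta/2\) by Proposition~\ref{prop:center}.
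Replace \(c\) by this point, halve \(\eta\), and go to Step 2.
\end{enumerate}
\end{minipage}}

\begin{lemma}[Feasibility test]
\label{lem:feas}
If \(K_0\ne\emptyset\), Algorithm~1 returns an \(O(\sqrt{m/\eps})\)-rounding of \(K_\eps\) after \(O((m/\eps)^{1/3}\ell^5)\) solves.
\end{lemma}

\begin{proof}
By \eqref{eq:ls}, \(\norm{r^0}_\infty\le\sqrt m\).
At the initial level we thus have \(r^0\in K_{\eta/2}\), and each ratio in \eqref{eq:central} is at most \(4+4/\eta\le8\).
So \(r^0\) is \(U\)-central for every \(U\).
Lemma~\ref{lem:diam} and Proposition~\ref{prop:center} now apply alternately.
There are \(O(\ell)\) levels, and \(R^2=O(m/\eps)\) at each.
\end{proof}

Without the hypothesis \(K_0\ne\emptyset\), we stop the algorithm if it exceeds this budget or meets an undefined operation, and we check its output.
The resulting test either returns a point of \(K_\eps\) or correctly reports \(K_0=\emptyset\).

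\begin{theorem}[Upper bound]
\label{thm:upper}
Suppose \(0\notin\cA\).
With \(O((m/\eps)^{1/3}\ell^6)\) solves, a deterministic algorithm finds \(r\in\cA\) and \(w\in\cA^\circ\) such that
\[
\norm r_\infty\le(1+\eps)\OPT_\infty(\cA),\qquad
\norm w_1\le(1+\eps)\OPT_1(\cA^\circ).
\]
\end{theorem}

\begin{proof}
\emph{The primal point.}
Apply the test to \(b/t\) with tolerance \(\eps/3\).
It either finds \(r\in\cA\) with \(\norm r_\infty\le(1+\eps/3)t\) or shows that \(t<\OPT_\infty(\cA)\).
Bisect the interval \eqref{eq:ls} until the ratio of its endpoints is at most \(1+\eps/3\).
This takes \(O(\ell)\) tests, and \((1+\eps/3)^2\le1+\eps\).

\emph{The dual point.}
Let \(\eta=\eps/10\).
Using the first part, scale \(b\) so that \(1-\eta\le\OPT_\infty(\cA)\le1\).
Obtain an \(R\)-rounding \((c,Q)\) of \(K_\eta\) from Algorithm~1, and let \(\sigma_i=s_i^\eta(c)\in[\eta/2,4]\).
Set
\[
q_i(r)=\frac{r_i-1+3\eta}{\sigma_i},\qquad
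F(r)=\sum_{i\in\cI}\chi\big(\Lambda(q_i(r)-8)\big).
\]
Every \(r\in\cA\) has \(\max_iq_i(r)\ge1\), since otherwise \(\norm{(r+c)/2}_\infty<1-\eta\).

The function \(F\) is coercive.
Since \(q_i(c)=4\eta/\sigma_i-1\le7\), we have \(F(c)\le2me^{-\Lambda}<\chi(0)\).
Its minimizer \(r^\star\) on \(\cA\) therefore has all \(q_i<8\), which gives \(c+(r^\star-c)/9\in K_\eta\).
Thus Assumption~\ref{ass:F} holds with radius \(9R\), \(\rho=1/\Lambda\) and \(L=m\Lambda^2\).
Let \(y\) be the output of Theorem~\ref{thm:acc} for a tolerance \(\gamma\) chosen below.
By \eqref{eq:R1}, \(\norm y_\infty=O(R)\).

For \(i\in\cI\), put \(\mu_i=\chi'(\Lambda(q_i(y)-8))/\sigma_i\), and let \(\Sigma=\sum_{i\in\cI}\mu_i\).
The vector \(w^0=\nabla F(y)/\Lambda\) has entries \(\mu_i-\mu_{-i}\).
In the sum
\[
y^Tw^0-(1-3\eta)\Sigma=\sum_{i\in\cI}\chi'\big(\Lambda(q_i(y)-8)\big)q_i(y),
\]
one term is at least \(e^{-7\Lambda}/2\), and every term is at least \(-e^{-8\Lambda}\).
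Since \(e^\Lambda\ge4m\), we obtain
\[
y^Tw^0\ge(1-3\eta)\Sigma,\qquad\norm{w^0}_1\le\Sigma,\qquad\Sigma\ge e^{-7\Lambda}/8.
\]
The corrected vector \(w^1=w^0-Q\nabla_QF(y)/\Lambda\) is orthogonal to \(V\), and
\[
\norm{w^1-w^0}_1\le\gamma\sqrt{\operatorname{tr}Q}\le\gamma\sqrt{8m}/\eta.
\]
Choose \(\gamma=(\eta/m)^{C'}\) with a sufficiently large absolute constant \(C'\).
Then \(b^Tw^1=y^Tw^1\ge(1-4\eta)\Sigma\) and \(\norm{w^1}_1\le(1+\eta)\Sigma\).
Hence \(w=w^1/(b^Tw^1)\) satisfies
\[
\norm w_1\le\frac{1+\eta}{1-4\eta}\le1+\eps\le(1+\eps)\OPT_1(\cA^\circ).
\]
The last call of Theorem~\ref{thm:acc} costs \(O((m/\eps)^{1/3}\ell^4)\) solves.
\end{proof}

Applying Theorem~\ref{thm:upper} to \(\cA^\circ\) solves the \(\ell_1\) problem on \(\cA\), by Proposition~\ref{prop:dual}.
Together with Proposition~\ref{prop:ipm}, this proves the upper bound of Theorem~\ref{thm:main}.

\section{A lower bound for arbitrary reweighting}
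\label{sec:lower}

We construct the subspace while the algorithm runs, as in the resisting-oracle arguments of \cite{Nem,KS}.
The telescoping form of the chain follows \cite{KS}.
The new difficulty is to withstand arbitrary weights.

At each request we put a large negative entry on a coordinate of low weight.
We balance it by a vector of the same weighted norm on coordinates of higher weight.
The balancing vectors have large entries of only one sign, and this produces the dependence on \(\eps\).
In this section \(x(j)\) denotes coordinate \(j\) of \(x\).

The first lemma rests on the determinant argument for volumetric spanners \cite{BMV}.

\begin{lemma}[A spike orthogonal to a subspace]
\label{lem:spike}
Let \(s,W\ge1\) be integers, let \(S\subseteq\R^m\) be a subspace with \(\dim S\le s\), and let \(I\) be a set of at least \(2sW+1\) coordinates.
There are \(i\in I\) and \(h\perp S\), supported in \(I\), with
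\[
h(i)=W,\qquad|h(j)|\le1\quad(j\ne i),\qquad\sum_{j\ne i}h(j)^2\le W.
\]
\end{lemma}

\begin{proof}
Let \(a_j\in\R^s\) be the rows of a matrix whose columns span \(S\).
We claim that every \(I'\) with \(|I'|>2s\) contains a set \(T\) of size \(2s\) with the following property: each \(a_i\), \(i\in I'\setminus T\), equals \(\sum_{j\in T}c_ja_j\) for some \(c\) with \(\norm c_2\le1\).

Work in the span of \(\{a_j:j\in I'\}\); the claim is trivial if this span is zero.
Choose \(T\) to maximize the determinant of \(M_T=\sum_{j\in T}a_ja_j^T\).
This determinant is positive.
For \(i\in I'\setminus T\), put \(M=M_T+a_ia_i^T\) and \(\pi_j=a_j^TM^{-1}a_j\).
Since \(\det(M-a_ja_j^T)=(1-\pi_j)\det M\), maximality shows that \(\pi_i\) is the smallest of the numbers \(\pi_j\), \(j\in T\cup\{i\}\).
Their sum is at most \(s\), so \(\pi_i\le1/2\).
The coefficients \(c_j=a_j^TM_T^{-1}a_i\) represent \(a_i\), and
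\[
\norm c_2^2=a_i^TM_T^{-1}a_i=\frac{\pi_i}{1-\pi_i}\le1.
\]

Apply the claim \(W\) times, removing the chosen set from \(I\) each time, and take a remaining index \(i\).
This gives \(W\) representations \(c^{(1)},\dots,c^{(W)}\) of \(a_i\) with disjoint supports.
Set \(h=We_i-\sum_tc^{(t)}\).
\end{proof}

\subsection*{The adversary}

Fix an integer \(N\ge1\) with
\begin{equation}
m\ge10^5(N^2+\eps N^3),
\label{eq:size}
\end{equation}
and set
\[
s=2N+1,\qquad H=32(N+1),\qquad W=\min\{\lfloor5/\eps\rfloor,H\}\ge5,\qquad q=\lceil8H^2/W^2\rceil.
\]
Start with \(X_{-1}=X_0=u_0=0\), \(i_0=1\), \(w_0=-He_1\) and \(p_0=-w_0\).
Give the algorithm
\[
b=w_0-(W-1)\mathbf 1.
\]
Coordinates \(1\) and \(2\) are \emph{reserved}.
A coordinate \(j\) is \emph{free for \(X\)} if it is not reserved and \(|X(j)|<1\).
The \(k\)-th request \((D,v)\), \(1\le k\le N\), is answered as follows.
The vectors \(y_l,z_l,p_l\) with \(l\ge1\) come from Step 5 of the earlier requests.

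\begin{enumerate}[leftmargin=8mm]
\item Let
\[
S_k=\spn\{y_1,\dots,y_{k-1},\ Dv,\ Dz_1,\dots,Dz_{k-1},\ Dp_{k-1}\}.
\]
Its dimension is at most \(2k<s\).
\item Among the coordinates free for \(X_{k-1}\), reserve the \(2s+1\) of smallest weight.
Apply Lemma~\ref{lem:spike} to them with spike height \(1\), and multiply the result by \(-H\).
This gives \(w_k\perp S_k\), supported on these coordinates, and an index \(i_k\) with
\[
w_k(i_k)=-H,\qquad\norm{w_k}_2^2\le2H^2.
\]
\item Set \(X=X_{k-1}\) and repeat the following \(q\) times.
Apply Lemma~\ref{lem:spike} with height \(W\) to \(S_k+\R X\) and the coordinates free for \(X\), and replace \(X\) by \(X+h\).
Call the result \(X'\).
\item Set
\[
\kappa_k=\frac{\norm{w_k}_D}{\norm{X'-X_{k-1}}_D},\qquad
u_k=\kappa_k(X'-X_{k-1}),\qquad X_k=X_{k-1}+u_k.
\]
\item Set
\begin{equation}
\boxed{z_k=p_{k-1}+u_k+w_k,\qquad p_k=u_k-w_k.}
\label{eq:chain}
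\end{equation}
Return the \(D\)-projection \(\hat v_k\) of \(v\) onto \(\spn\{z_1,\dots,z_k\}\), and record \(y_k=D(v-\hat v_k)\).
\end{enumerate}

Freezing the coordinates that leave an interval, as in Step 3, is a device from partial coloring \cite{LM}.

\begin{lemma}[The construction can be completed]
\label{lem:walk}
All \(N\) requests can be answered in this way.
Moreover, \(-2\le X_k(j)\le W+1\) for all \(k\) and \(j\), and for \(0\le k,l\le N\),
\begin{equation}
|X_l(i_k)|<1,\qquad w_l(i_k)=0\quad\text{if }l\ne k.
\label{eq:private}
\end{equation}
\end{lemma}

\begin{proof}
We argue by induction along the construction.

First, \(0<\kappa_k\le1\).
Each of the \(q\) moves in Step 3 raises one coordinate above \(W-1\), and that coordinate is not free for the rest of the step.
Hence \(X'-X_{k-1}\) has \(q\) entries larger than \(W-2\ge W/2\).
Let \(D^\ast\) be the largest weight reserved in Step 2.
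All coordinates changed in Step 3 have weight at least \(D^\ast\), so
\[
\norm{w_k}_D^2\le2H^2D^\ast\le qW^2D^\ast/4\le\norm{X'-X_{k-1}}_D^2.
\]
Thus \(X_k\) is a convex combination of \(X_{k-1}\) and \(X'\).
A move changes only entries in \((-1,1)\), by amounts in \([-1,W]\).
This proves the stated range of \(X_k\).

Next we count free coordinates.
Let \(\varphi(t)=t^2\) for \(|t|\le2\) and \(\varphi(t)=4|t|-4\) otherwise.
This function is convex and \(4\)-Lipschitz.
Put \(\Psi(X)=\sum_j\varphi(X(j))\).
For a move \(h\) with spike at \(i\), the relation \(h\perp X\) gives
\[
\Psi(X+h)-\Psi(X)\le4W+\sum_{j\ne i}\big(2X(j)h(j)+h(j)^2\big)
\le4W-2X(i)W+W\le7W.
\]
By convexity, \(\Psi(X_k)\le\Psi(X_{k-1})+7Wq\).
So at any time at most \(7WqN\) coordinates have \(|X(j)|\ge1\).
Using \(q\le9H^2/W^2\), \(1/W\le\eps/4+1/H\) and \(H\le64N\),
\[
7WqN\le64512\,\eps N^3+4032N^2.
\]
At most \(2+N(2s+1)\le9N^2\) coordinates are reserved.
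By \eqref{eq:size}, more than \(385N^2\ge2sW+1\) coordinates are always free.
Hence Lemma~\ref{lem:spike} is always applicable.

Finally, an entry with \(|X_l(j)|\ge1\) never changes afterwards.
For \(k\ge1\), the index \(i_k\) was free for \(X_{k-1}\), so \(|X_l(i_k)|<1\) for \(l<k\).
After it is reserved, its entry does not change.
Also \(X_l(i_0)=0\) for all \(l\).
The vectors \(w_l\) have disjoint supports, which completes \eqref{eq:private}.
\end{proof}

Define
\[
V^-=\spn\{z_1,\dots,z_N\},\qquad V^+=V^-+\R p_N,\qquad\cA^\pm=b+V^\pm.
\]

\begin{lemma}[Indistinguishability]
\label{lem:same}
Every returned vector is the exact answer \eqref{eq:solve} for both \(V^-\) and \(V^+\).
\end{lemma}

\begin{proof}
Both \(u_k\) and \(w_k\) are orthogonal to \(S_k\), and hence to \(y_1,\dots,y_{k-1}\).
Let \(D\) be the weight matrix of request \(k\).
By \eqref{eq:chain}, \(y_k\in S_k+\R D(u_k+w_k)\).
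Step 4 gives
\[
p_k^TD(u_k+w_k)=\norm{u_k}_D^2-\norm{w_k}_D^2=0.
\]
Therefore \(p_k\) is orthogonal to \(y_1,\dots,y_k\).
It follows that \(y_k\perp p_N\) and \(y_k\perp z_l\) for \(l>k\).
For \(l\le k\), the relation \(y_k\perp z_l\) holds by the definition of \(\hat v_k\).
So \(\hat v_k\in V^-\) and \(D(v-\hat v_k)\perp V^+\), which characterizes the projection onto either space.
\end{proof}

\begin{lemma}[Gap between the optimal values]
\label{lem:gap}
We have \(0<\OPT_\infty(\cA^+)\le W+3\) and \(\OPT_\infty(\cA^-)\ge W+13\).
In particular,
\[
\OPT_\infty(\cA^-)>(1+\eps)\OPT_\infty(\cA^+).
\]
\end{lemma}

\begin{proof}
Put \(Y_k=w_k+X_k+X_{k-1}\).
By \eqref{eq:chain},
\[
Y_0=w_0,\qquad Y_k-Y_{k-1}=z_k,\qquad Y_N+p_N=2X_N.
\]
Hence \(2X_N-(W-1)\mathbf 1\in\cA^+\), and its entries lie in \([-W-3,W+3]\).
Every point of \(\cA^+\) has second coordinate \(1-W\), so the optimal value is positive.

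A point of \(\cA^-\) has the form \(x-(W-1)\mathbf 1\), where \(x=\sum_{l=0}^N\delta_lY_l\) and \(\sum_l\delta_l=1\).
The positive \(\delta_l\) sum to at least \(\norm\delta_1/2\).
So some \(\delta_k\) is at least \(\norm\delta_1/(2N+2)\).
By \eqref{eq:private},
\[
x(i_k)\le-H\delta_k+2\norm\delta_1\le-14\norm\delta_1\le-14.
\]
This gives the bound \(W+13\).
The last assertion follows from \(\eps(W+3)\le8\).
\end{proof}

\begin{theorem}[Lower bound]
\label{thm:lower}
If \eqref{eq:size} holds, then
\[
\boxed{\cC_\infty(m,\eps)>N,\qquad\cC_1(m,\eps)>(N-1)/2.}
\]
\end{theorem}

\begin{proof}
Run an \(\ell_\infty\) algorithm with at most \(N\) solves against the adversary, adding dummy requests if necessary.
By Lemma~\ref{lem:same}, it has the same output on \(\cA^-\) and \(\cA^+\).
Correctness on \(\cA^-\) forces this output to lie in \(\cA^-\).
By Lemma~\ref{lem:gap}, it is then not accurate enough for \(\cA^+\).

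Now take an \(\ell_1\) algorithm with at most \((N-1)/2\) solves.
By Proposition~\ref{prop:dual}, it can be run on \(\cA^\circ\) using at most \(N\) requests to the adversary.
Its common output \(w\) must lie in \((\cA^+)^\circ\).
Therefore
\[
\norm w_1\ge1/\OPT_\infty(\cA^+)>(1+\eps)\OPT_1((\cA^-)^\circ),
\]
and the algorithm fails on \((\cA^-)^\circ\).
\end{proof}

Take the largest \(N\) satisfying \eqref{eq:size}.
This gives the lower bound of Theorem~\ref{thm:main} for all \(m\) above an absolute constant.
For smaller \(m\), one solve is needed to distinguish \(V=\{0\}\) from \(V=\R^m\).
The proof of Theorem~\ref{thm:main} is complete.

\section{Consequences for finite minimax methods}
\label{sec:instances}

\subsection{Hyperbolically preconditioned conjugate gradients}

Consider Algorithm~1 of \cite{Zhao} on the components \(\pm(Ax+b)_i\), where \(A\) has orthonormal columns spanning \(V\), started at \(x=0\).
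Represent each vector in \(x\)-space by its image under \(A\).
This preserves inner products, and \(A^Tv\) is represented by \(\Pi_Iv\).
Since \(A^TA=I\), the \(x\)-block of the preconditioner, including its multiple of the identity, has the form \(A^TDA\).
After the auxiliary scalar variable is eliminated, applying the inverse preconditioner takes two solves.
The line search needs none.

With the secant, Hessian-vector or finite-difference curvature response, an iteration is therefore \(O(1)\) solves.
Suppose that the parameters, step lengths and smoothing schedule are deterministic functions of the residual-space vectors and scalars computed so far.
Theorem~\ref{thm:lower} then gives instances on which relative accuracy \(\eps\) takes \(\Omega(\min\{(m/\eps)^{1/3},\sqrt m\})\) iterations.
Thus no such choice turns the uniform step-length bound into an iteration bound that is polylogarithmic in \(1/\eps\) and of order \(m^{a}\) with \(a<1/2\).

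\subsection{Nonconvex components}

Let \(f=\max_{i\le m}f_i\) on \(\R^n\), with differentiable \(f_i\) and \(\Delta=f(x_0)-\inf f<\infty\).
Suppose that, for some \(G,L_f>0\) and all \(x,p\),
\[
\norm{\nabla f_i(x)}_1\le G,\qquad
f_i(x+p)\le f_i(x)+\nabla f_i(x)^Tp+\tfrac12L_f\norm p_\infty^2.
\]

\begin{corollary}[Approximate stationarity]
Let \(0<\zeta\le G\).
A deterministic method finds a point \(x\) for which some probability vector \(\lambda\) satisfies
\[
\Big\lVert\sum_i\lambda_i\nabla f_i(x)\Big\rVert_1\le\zeta,\qquad
f(x)-\sum_i\lambda_if_i(x)\le\frac{\zeta^2}{8L_f}.
\]
It evaluates the components and their Jacobian \(J\) at most \(1+32L_f\Delta/\zeta^2\) times.
After each evaluation it solves \(O(\nu^{1/3}\log^5(2\nu))\) systems with matrices \(D_0+J^TD_1J\), where \(\nu=(m+n)G/\zeta\) and \(D_0,D_1\) are positive and diagonal.
\end{corollary}

\begin{proof}
Put \(\varrho=\zeta/(8L_f)\) and \(\beta_i=\min\{f(x)-f_i(x)-\zeta\varrho,\ G\varrho\}\).
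Apply the feasibility test with tolerance \(\zeta/(2G)\) to the \(n+m\) affine residuals
\[
\frac{p_j}\varrho,\qquad1+\frac{\nabla f_i(x)^Tp-\beta_i}{G\varrho}.
\]
If it returns \(p\), then \(\norm p_\infty\le2\varrho\) and
\[
f(x+p)\le f(x)-\zeta\varrho/2+2L_f\varrho^2=f(x)-\zeta^2/(32L_f).
\]
In this case move to \(x+p\) and repeat.

Otherwise no \(p\) with \(\norm p_\infty\le\varrho\) satisfies \(f_i(x)+\nabla f_i(x)^Tp\le f(x)-\zeta\varrho\) for all \(i\), because such a \(p\) would put every residual in \([-1,1]\).
The minimax theorem then gives a probability vector \(\lambda\) with
\[
f(x)-\sum_i\lambda_if_i(x)+\varrho\Big\lVert\sum_i\lambda_i\nabla f_i(x)\Big\rVert_1<\zeta\varrho.
\]
Since \(f(x)\ge\sum_i\lambda_if_i(x)\), both assertions follow.
\end{proof}

\section{Further remarks and a randomized extension}
\label{sec:further}

Centering on subsets of the components replaces \(m\) by the dimension.
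Repeated halving of the rows is familiar from matrix approximation \cite{CLMMPS}, and the estimation of leverage scores by random right-hand sides comes from \cite{SS}.

\begin{theorem}[Dependence on the dimension]
\label{thm:rank}
Suppose that a bound \(\dim V\le d\) is known, where \(1\le d\le m\), and let \(0<\delta<1\).
A randomized algorithm makes
\[
\boxed{O\big((d/\eps)^{1/3}\log^8(2m/(\eps\delta))\big)}
\]
solves and, with probability at least \(1-\delta\), returns \(r\in\cA\) with \(\norm r_\infty\le(1+\eps)\OPT_\infty(\cA)\).
\end{theorem}

\begin{proof}
We change the construction of the rounding at each level \(\eta\) of Algorithm~1.
Start with \(U_1=\cI\) and \(Q_0=0\).
In round \(t\), compute a \(U_t\)-central point \(y_t\) at level \(\eta\).
At the initial level use \(r^0\); at later levels apply Proposition~\ref{prop:center} to the rounding of \(K_{2\eta}\).
Define the positive diagonal matrix \(Q_t\) and numbers \(\pi_i\), \(i\in U_t\), by
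\[
\norm h_{Q_t}^2=\norm h_{Q_{t-1}}^2+\frac d{|U_t|}\sum_{i\in U_t}\frac{h_i^2}{s_i^\eta(y_t)^2},
\qquad
\pi_i=\max_{h\in V,\ \norm h_{Q_t}\le1}\frac{h_i^2}{s_i^\eta(y_t)^2}.
\]
Summing the first identity over a \(Q_t\)-orthonormal basis of \(V\) gives \(\sum_{i\in U_t}\pi_i\le|U_t|\).

For a standard Gaussian vector \(\xi\), coordinate \(i\) of \(\Pi_{Q_t}(Q_t^{-1/2}\xi)\) is a centered Gaussian with variance \(\pi_is_i^\eta(y_t)^2\).
Hence \(O(\log(m/\delta'))\) solves estimate all \(\pi_i\) within a factor \(2\), with probability at least \(1-\delta'\).
Obtain \(U_{t+1}\) by deleting the indices whose estimate is at most \(4\).
This deletes every index with \(\pi_i\le2\), hence at least half of \(U_t\).
Every deleted index has \(\pi_i\le8\).

After \(T=O(\log m)\) rounds no index remains.
Set \(c=T^{-1}\sum_ty_t\in K_{\eta/2}\) and \(Q=8T^2Q_T\).
If \(i\) was deleted in round \(t\), then for \(h\in V\),
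\[
|h_i|\le\sqrt8\,s_i^\eta(y_t)\norm h_{Q_t}\le s_i^\eta(c)\norm h_Q,
\]
because \(s_i^\eta(y_t)\le Ts_i^\eta(c)\).
This is \eqref{eq:R1}.
Lemma~\ref{lem:diam} gives \eqref{eq:R2} with \(R^2=O(T^3d(1+1/\eta))\).

Each centering now costs \(O((d/\eps)^{1/3}\ell^5)\) solves.
Over all levels and all bisection tests there are \(O(\ell^3)\) rounds.
Take \(\delta'\) to be a small multiple of \(\delta/\ell^3\) and use a union bound.
\end{proof}

\begin{remark}[Role of determinism]
The spaces \(V^\pm\) have dimension at most \(N+1\).
For dimension at most \(d\) and \(m=2\cdot10^5d^3\), a deterministic algorithm therefore needs at least \(d\) solves even when \(\eps=1\), whereas Theorem~\ref{thm:rank} needs \(\widetilde O(d^{1/3})\).
So randomization provably helps on these instances.
Whether it lowers the worst-case complexity as a function of \(m\) and \(\eps\) is left open.
\end{remark}

\begin{remark}[Scope of the model]
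Theorem~\ref{thm:lower} counts solves.
It is not a running-time bound for algorithms that read the entries of \(A\), and each right-hand side counts separately even when a factorization is reused.
The upper bounds are stated in exact arithmetic, and their logarithmic factors have not been optimized.
\end{remark}

\section{Conclusion}

For deterministic algorithms that access the matrix only through weighted least-squares solves, the complexity of \(\ell_\infty\) and \(\ell_1\) regression is \(\min\{(m/\eps)^{1/3},\sqrt m\}\) up to logarithmic factors.
For \(\eps\ge m^{-1/2}\) it is attained by accelerated continuation with one smoothing parameter per component, and for smaller \(\eps\) by path following.
Within this model, no other weights, smoothing functions or conjugate directions can improve either exponent.

\end{document}
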